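# An arc criterion for augmented Lagrange multipliers in semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study augmented Lagrange multipliers of nonconvex semi-infinite programs with finite optimal value, where the augmenting function $\|\cdot\|^p$, with $p\ge1$ rational, acts on finitely many constraints. For data that are polynomials of bounded degree in the decision variable, we give a necessary and sufficient condition for existence of a multiplier. It is tested along Laurent polynomial arcs of bounded order, and each arc involves one aggregated constraint and at most one further index. No compactness, constraint qualification or second order condition is assumed. In a polynomial family with semialgebraic index sets, defined over the rationals, existence is decidable. For integer parameters, the number of constraints needed is then bounded by a power of their magnitude. For $C^q$ data, under uniqueness, lower boundedness and compactness assumptions, a similar test characterizes the multipliers with growth of order $q$. The case $p=q=2$ contains the existence theorem of Rückmann and Shapiro.

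**Keywords** Semi-infinite programming · Augmented Lagrange multiplier · Finite discretization · Curve selection · Proximal Lagrangian · Sharp Lagrangian

**Mathematics Subject Classification** 90C34 · 90C46 · 14P10

## 1 Introduction

Consider the semi-infinite programming problem

$$\operatorname*{Min}_{x\in\mathbb R^n} f(x)\ \text{ subject to }\ g(x,\omega)\le0,\quad \omega\in\Omega, \tag{$P$}$$

where $\Omega$ is a nonempty set and the optimal value $\vartheta:=\operatorname{val}(P)$ is finite. We ask when an augmented Lagrangian built from finitely many constraints has no duality gap and a dual solution. For convex problems this is well understood, and under Slater-type conditions $n$ constraints suffice (see [14]).

For nonconvex problems, Rückmann and Shapiro [13], building on [12,15], showed that a multiplier can exist only if some finite discretization has optimal value $\vartheta$. Their existence theorem [13, Theorem 2(b)] assumes such a discretization, with a unique and stable solution. It also assumes a lower bound on the value function and a second order sufficient condition. It does not say when such a discretization exists, or what happens when the second order condition fails.

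Later, Huy and Kim [10] obtained duality results from stability of the value function. Burachik, Yang and Zhou [3] gave first order conditions for the sharp Lagrangian and second order sufficient conditions for augmenting functions with a valley at zero. Dolgopolik [4,5,6] reduced the existence question, under compactness or well-posedness assumptions, to a local one at the optimal solutions, which is then treated by first or second order conditions. To our knowledge, none of these works characterizes the problems for which some finite set of constraints suffices. This differs from exactness of a penalty on all of $\Omega$, as Example 3 shows.

We prove the following results.

- If $f$ and all $g(\cdot,\omega)$ are polynomials of bounded degree, existence of a multiplier is equivalent to a test along arcs of bounded order (Theorem 1). The index set is arbitrary, and the solution set may be empty or unbounded. A similar test characterizes exact finite discretization.
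- In polynomial families with semialgebraic index sets, defined over $\mathbb Q$, existence is a decidable semialgebraic property of the data. The number of constraints needed has a semialgebraic bound (Theorem 2). No bound in terms of dimensions and degrees alone is possible (Example 1).
- For $C^q$ data, under global assumptions of the kind used in [13], an arc test characterizes the multipliers with growth of order $q$ (Theorem 3). A special case is [13, Theorem 2(b)].

Section 2 proves these theorems. Section 3 specializes them to proximal and sharp Lagrangians, and Sect. 4 gives examples.

We close with a remark on the method. Andújar Guerrero, Thomas and Walsberg [1, Sect. 5] proved, using the theory of tame pairs [8], that a definable family with the finite intersection property over the real field admits a curve that eventually enters each member. Our Lemma 3 is a version of that principle for arbitrary families of polynomials of bounded degree, with a uniform bound on the curve. Its proof uses the classical lexicographic description of orderings [9]. Testing inequalities along arcs is familiar from the valuative criterion for integral dependence [11]. We do not estimate the constants in our theorems, and the decision procedure is not intended as a numerical method.

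## 2 Augmented Lagrange multipliers

### 2.1 Framework

Fix $p=a/b\ge1$, where $a,b$ are positive integers. For $T\subset\Omega$, let $(P^T)$ be the problem that retains only the constraints indexed by $T$. For finite $\sigma\subset\Omega$ and $y\in\mathbb R^\sigma$, let $v^\sigma(y)$ be the optimal value of

$$\operatorname*{Min}_{x\in\mathbb R^n} f(x)\ \text{ subject to }\ g(x,\omega)+y(\omega)\le0,\quad\omega\in\sigma. \tag{$P^\sigma_y$}$$

We write $\|\cdot\|$ for the max-norm and $|\cdot|$ for the Euclidean norm. Multipliers $\lambda:\Omega\to\mathbb R$ always have finite support. Put

$$G_\lambda(x):=\sum_\omega\lambda(\omega)g(x,\omega),\qquad L(x,\lambda):=f(x)+G_\lambda(x).$$

For finite $\sigma\supset\operatorname{supp}\lambda$ and $\tau\ge0$, the augmented Lagrangian is

$$\mathcal L^\sigma(x,\lambda,\tau):=\inf_{y\in\mathbb R^\sigma}\{f(x)-\langle\lambda,y\rangle+\tau\|y\|^p:\ g(x,\omega)+y(\omega)\le0,\ \omega\in\sigma\}.$$

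**Definition 1** We call $\lambda$ an *augmented Lagrange multiplier on* the finite set $\sigma\supset\operatorname{supp}\lambda$ if, for some $\tau\ge0$,

$$v^\sigma(y)\ge\vartheta+\langle\lambda,y\rangle-\tau\|y\|^p,\qquad\forall\,y\in\mathbb R^\sigma. \tag{2.1}$$

Equivalently, $\mathcal L^\sigma(\cdot,\lambda,\tau)\ge\vartheta$ on $\mathbb R^n$. We call the multiplier *strict* if this holds with $\sigma=\operatorname{supp}\lambda$.

Strict multipliers are those of [13, Definition 1], with perturbation space $\mathbb R^\Omega$. Existence of a multiplier on $\sigma$, with zero entries allowed, amounts to conditions (A1) and (A2) of [13]. We treat both notions. A change of norm only changes $\tau$, so $p=2$ gives the proximal Lagrangian and $p=1$ the sharp one.

If $p>1$, then (2.1) forces $\lambda\ge0$, because $v^\sigma(y)\le\vartheta$ for $y\le0$. If $p=1$ and (2.1) holds for one $\lambda$, then it holds, with another $\tau$, for every $\lambda$ supported in $\sigma$. We therefore consider only $\lambda\ge0$.

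Our first step separates the multiplier from the set $\sigma$. For any finite $\sigma\subset\Omega$, possibly empty, define

$$\rho_\sigma(x,r):=\max\big(\{|r|\}\cup\{g(x,\omega):\omega\in\sigma\}\big),$$

$$\Phi^\sigma(x,\lambda,\tau):=\inf_{r\ge G_\lambda(x)}\{f(x)+r+\tau\rho_\sigma(x,r)^p\}. \tag{2.2}$$

This function is nondecreasing in $\sigma$ and $\tau$, and it depends on $\lambda$ only through $G_\lambda$.

**Lemma 1** *For each $\lambda\ge0$ there is $C\ge1$ such that, for all $x$, all $\tau\ge0$ and all finite $\sigma\supset\operatorname{supp}\lambda$,*

$$\Phi^\sigma(x,\lambda,\tau)\le\mathcal L^\sigma(x,\lambda,C\tau),\qquad \mathcal L^\sigma(x,\lambda,\tau)\le\Phi^\sigma(x,\lambda,C\tau).$$

*Proof* Let $\ell:=\sum_\omega\lambda(\omega)$. Choose $K\ge\max\{1,\ell\}$ with $K\lambda(\omega)\ge1+\ell$ on $\operatorname{supp}\lambda$, and put $C:=K^p$.

If $y$ is admissible in the definition of $\mathcal L^\sigma$, then $r:=-\langle\lambda,y\rangle$ satisfies $r\ge G_\lambda(x)$ and $\rho_\sigma(x,r)\le K\|y\|$. This gives the first inequality.

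Conversely, let $r\ge G_\lambda(x)$ and $\rho:=\rho_\sigma(x,r)$. Put $y(\omega):=\min\{-g(x,\omega),K\rho\}$. Then $y$ is admissible and $-\rho\le y(\omega)\le K\rho$. If $y(\omega)=K\rho$ for some $\omega\in\operatorname{supp}\lambda$, then $\langle\lambda,y\rangle\ge(1+\ell)\rho-\ell\rho\ge-r$. Otherwise $\langle\lambda,y\rangle=-G_\lambda(x)\ge-r$. The second inequality follows. □

### 2.2 Selection of arcs

The phrase "for small $t$" means for all $t\in(0,t_0)$, where $t_0>0$ may depend on everything chosen before. In particular, no uniformity in $\omega$ is implied.

Let $A$ and $E$ be subsets of a finite dimensional Euclidean space $V$. We say that $E$ is *finitely covered by $A$* if it lies in a finite union of half-spaces $\{v:\langle w,v\rangle>0\}$ with $w\in A$. For a unit vector $e$ and $t>0$, define the open cone

$$K(e,t):=\{ce+v':\ v'\perp e,\ |v'|<tc\}.$$

**Lemma 2** *Suppose that none of the sets $E_1\supset E_2\supset\cdots$ in $V$ is finitely covered by $A$. Then there are orthonormal vectors $e_1,\dots,e_j$, $j\ge0$, such that:*

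(i) *for each $w\in A$, the first nonzero number among $\langle w,e_1\rangle,\dots,\langle w,e_j\rangle$, if there is one, is negative;*

(ii) *for every $l$ and every $t>0$, the set $E_l$ meets*

$$H_t:=\Big\{\sum_{i=1}^jc_ie_i:\ c_i>0\ (i\le j),\ \ c_{i+1}\le tc_i\ (i<j)\Big\},$$

*where $H_t=\{0\}$ if $j=0$.*

*Proof* We use induction on $\dim V$. If every $E_l$ contains $0$, take $j=0$. This includes the case $\dim V=0$, since the sets are nonempty.

Otherwise $0\notin E_l$ for large $l$. There is a unit vector $e_1$ such that no set $E_l\cap K(e_1,1/l)$ is finitely covered. Indeed, if each unit vector had a cone with finitely covered intersection, finitely many of these cones would cover $V\setminus\{0\}$, and $E_l$ would be finitely covered for large $l$.

We have $\langle w,e_1\rangle\le0$ for all $w\in A$, since otherwise one half-space would contain $K(e_1,1/l)$ for large $l$. Let $E_l'$ be the projection of $E_l\cap K(e_1,1/l)$ onto $e_1^\perp$. These sets decrease, and none is finitely covered by $A\cap e_1^\perp$. The induction hypothesis gives $e_2,\dots,e_j$ and corresponding sets $H_t'$. Property (i) follows.

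For (ii), take $l'\ge\max\{l,1/t\}$ and $v'\in E'_{l'}\cap H'_t$. Lift $v'$ to a point $c_1e_1+v'$ of $E_{l'}\cap K(e_1,1/l')$. Since $|v'|<tc_1$, this point lies in $E_l\cap H_t$. □

We identify a polynomial $w$ on $\mathbb R^k$ of degree at most $D$ with its coefficient vector. Thus $w(z)=\langle w,\mathbf m(z)\rangle$, where $\mathbf m(z)$ is the vector of monomials of degree at most $D$.

**Lemma 3** *For all $k,D$ there is an integer $M=M(k,D)\ge1$ with the following property. Let $w_0$ and the members of a family $A$ be polynomials on $\mathbb R^k$ of degree at most $D$. Suppose that*

$$w_0(z)>0,\qquad w(z)\le0\quad(w\in F) \tag{2.3}$$

*is solvable for every finite $F\subset A$. Then there is a semialgebraic curve $z(t)$ such that $w_0(z(t))>0$ and, for each $w\in A$, $w(z(t))\le0$ for small $t$. For small $t$, each component of $z(t)$ is zero or a convergent Laurent series with leading exponent in $[-M,M]$.*

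*Proof* The hypothesis says that $E:=\mathbf m(\{w_0>0\})$ is not finitely covered by $A$. Apply Lemma 2 with $E_l=E$. Then the set

$$Z_t:=\{z:\ w_0(z)>0,\ \mathbf m(z)\in H_t\}$$

is nonempty for every $t>0$. Let $w\in A$, $z\in Z_t$ and $t\le1$. If all $\langle w,e_i\rangle$ vanish, then $w(z)=0$. Otherwise, for the first $i$ with $\langle w,e_i\rangle\ne0$,

$$w(z)\le c_i\Big(\langle w,e_i\rangle+t\sum_{l>i}|\langle w,e_l\rangle|\Big),$$

which is negative for small $t$. It remains to choose $z(t)\in Z_t$ suitably.

For each of the finitely many possible $j$, the sets $Z_t$ belong to a single semialgebraic family with parameters $(w_0,e_1,\dots,e_j,t)$. Every semialgebraic family of nonempty sets has a semialgebraic selection [7, Chap. 6]. Fix one for each $j$. These choices depend only on $k$ and $D$.

Now fix $w_0,e_1,\dots,e_j$. The graph of a component $z_i(t)$ is described by sign conditions on a bounded number of polynomials in two variables, of bounded degree. The graph has empty interior, so the product of the nonzero polynomials among these vanishes on it. Hence $Q(t,z_i(t))=0$ for a nonzero polynomial $Q$ of degree at most $\nu=\nu(k,D)$.

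By the Newton–Puiseux theorem, for small $t$ the function $z_i(t)$ is zero or a convergent Puiseux series, with ramification index at most $\nu$ and leading exponent in $[-\nu,\nu]$. Replace $t$ by $t^{\nu!}$ and take $M:=\nu\cdot\nu!$. □

### 2.3 Polynomial data

An *arc of order $N$* is a map $x(t)=\sum_{j=-N}^Nc_jt^j$ with $c_j\in\mathbb R^n$. For $\lambda\ge0$ and $T\subset\Omega$, consider the following condition.

**Condition $(A_T)$** For every arc $x(t)$ of order $N$ there are $\tau\ge0$ and $\sigma\subset T$ with $|\sigma|\le1$ such that $\Phi^\sigma(x(t),\lambda,\tau)\ge\vartheta$ for small $t$.

Both the index and the penalty parameter may depend on the arc. We also put

$$\Omega(\lambda):=\bigcup\{\operatorname{supp}\mu:\ \mu\ge0,\ G_\mu=G_\lambda\}.$$

**Theorem 1** *There is $N=N(n,d,p)$ such that the following holds whenever $f$ and all $g(\cdot,\omega)$ are polynomials of degree at most $d$, where $d\ge1$, and $\vartheta$ is finite. Let $\lambda\ge0$.*

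(a) *Let $\operatorname{supp}\lambda\subset T\subset\Omega$. Then $\lambda$ is an augmented Lagrange multiplier on some finite subset of $T$ if and only if $(A_T)$ holds.*

(b) *There is a strict multiplier $\mu\ge0$ with $G_\mu=G_\lambda$ if and only if $(A_T)$ holds for $T=\Omega(\lambda)$.*

(c) *There is a finite $\sigma$ with $\operatorname{val}(P^\sigma)=\vartheta$ if and only if, for every semialgebraic curve $x(t)$ with $f(x(t))<\vartheta$ for small $t$, some fixed $\omega\in\Omega$ satisfies $g(x(t),\omega)>0$ for small $t$.*

*Proof* (a) By Lemma 1 and monotonicity in $\sigma$, $\lambda$ is a multiplier on a finite subset of $T$ if and only if

$$\Phi^\sigma(\cdot,\lambda,\tau)\ge\vartheta\quad\text{for some finite }\sigma\subset T\text{ and some }\tau\ge0. \tag{2.4}$$

Suppose that (2.4) holds. If $\sigma\neq\emptyset$, then along a given arc one of the Laurent polynomials $g(x(t),\omega)$, $\omega\in\sigma$, is the largest for small $t$. The others can be dropped from (2.2). Thus $(A_T)$ holds.

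For the converse, take a finite $\sigma\subset T$ and $\kappa>0$, and consider the following system in $(x,r,s)$:

$$\begin{gathered}s>0,\qquad G_\lambda(x)\le r,\qquad f(x)+r+s^a\le\vartheta,\\ \pm r\le\kappa s^b,\qquad g(x,\omega)\le\kappa s^b\quad(\omega\in\sigma).\end{gathered} \tag{2.5}$$

A solution gives $\Phi^\sigma(x,\lambda,\tau)<\vartheta$ for all $\tau<\kappa^{-p}$. On the other hand, suppose that $\Phi^\sigma(x,\lambda,\kappa^{-p})<\vartheta$. Choose $r$ for which the expression in (2.2) is less than $\vartheta$, and define $s>0$ by $s^a=\vartheta-f(x)-r$. This solves (2.5).

Let $w_0:=s$, and let $A$ be the family of polynomials defining the weak inequalities in (2.5), for all $\kappa>0$ and $\omega\in T$. Each finite system (2.3) is implied by one system (2.5). We have shown that

$$\text{(2.4) holds}\iff\text{(2.3) is unsolvable for some finite }F\subset A. \tag{2.6}$$

Suppose that (2.4) fails. Lemma 3, with $M=M(n+2,\max\{a,d\})$, gives a curve $(x(t),r(t),s(t))$ such that, for small $t$,

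$$s\ge ct^M,\qquad r\ge G_\lambda(x),\qquad f(x)+r\le\vartheta-s^a,$$

where $c>0$. Since $\kappa$ is arbitrary, we also have $\rho_\sigma(x,r)=o(s^b)$ for every finite $\sigma\subset T$.

Put $N:=(a+d)M$, and let $\tilde x(t)$ consist of the terms of $x(t)$ with exponent at most $N$. This is an arc of order $N$. Every polynomial $h$ of degree at most $d$ satisfies

$$h(\tilde x(t))-h(x(t))=O(t^{N+1-(d-1)M})=o(t^{aM}).$$

As $b\le a$, this error is both $o(s^a)$ and $o(s^b)$. Hence $\tilde r:=r+G_\lambda(\tilde x)-G_\lambda(x)$ satisfies

$$\tilde r\ge G_\lambda(\tilde x),\qquad f(\tilde x)+\tilde r\le\vartheta-s^a+o(s^a),\qquad\rho_\sigma(\tilde x,\tilde r)^p=o(s^a).$$

For every finite $\sigma\subset T$ and every $\tau$, it follows that $\Phi^\sigma(\tilde x(t),\lambda,\tau)<\vartheta$ for small $t$. Thus $(A_T)$ fails.

(b) If such a $\mu$ exists, Lemma 1 gives (2.4) with $\sigma=\operatorname{supp}\mu\subset\Omega(\lambda)$. Conversely, let (2.4) hold with $\sigma\subset\Omega(\lambda)$. Averaging finitely many multipliers gives $\mu\ge0$ with $G_\mu=G_\lambda$ and $\operatorname{supp}\mu\supset\sigma$. Then $\Phi^{\operatorname{supp}\mu}(\cdot,\mu,\tau)\ge\vartheta$, so $\mu$ is strict by Lemma 1. Now apply (a).

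(c) Let $\operatorname{val}(P^\sigma)=\vartheta$. For small $t$, each point of such a curve violates a constraint indexed by $\sigma$. The finitely many semialgebraic functions $g(x(t),\omega)$, $\omega\in\sigma$, have constant signs for small $t$, so one of them is positive. If no such $\sigma$ exists, apply Lemma 3 with $w_0=\vartheta-f$ and $A=\{g(\cdot,\omega):\omega\in\Omega\}$. □

*Remark 1* Suppose instead that $f$, $g$ and $T$ are definable in an o-minimal expansion of the real field. By [1, Sect. 5], for a definable family of sets with the finite intersection property there is a definable curve that lies in each member for small $t$. Apply this to the solution sets of (2.5) with $|\sigma|\le1$. The proof above, without the truncation, then gives (a) with definable curves in place of arcs of order $N$.

### 2.4 Decidability and the number of constraints

In this subsection, a *formula* is a first order formula over the ordered field $\mathbb R$ with rational coefficients. By the Tarski–Seidenberg theorem, its quantifiers can be eliminated by an algorithm (see [2]). Existence of a finite cover of unspecified size is not directly expressed by a formula. The next lemma supplies one.

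**Lemma 4** *Let the sets $E_\xi,A_\xi\subset\mathbb R^k$ be given by formulas with a parameter vector $\xi$. One can construct a formula $\Gamma(\xi,\beta)$ such that:*

(i) *if $\Gamma(\xi,\beta)$ holds, then $\beta\ge1$ and $E_\xi$ is covered by at most $\beta$ of the half-spaces given by $A_\xi$;*

(ii) *if $E_\xi$ is finitely covered by $A_\xi$, then $\Gamma(\xi,\beta)$ holds for some $\beta$.*

*Proof* For $k=0$, take the formula "$\beta\ge1$ and $E_\xi=\emptyset$". Let $k\ge1$. For an orthogonal matrix $R$ with first column $e$, and for $t>0$, define subsets of $\mathbb R^{k-1}$ by

$$E':=\{v':\ R(c,v')\in E_\xi\cap K(e,t)\text{ for some }c\},\qquad A':=\{w':\ R(0,w')\in A_\xi\}.$$

Induction gives a formula $\Gamma'(\xi,R,t,\beta')$ for these sets. For $\gamma\ge1$, call $K(e,t)$ *$\gamma$-good* if it lies in one half-space given by $A_\xi$, or if $\Gamma'(\xi,R,t,\beta')$ holds for some such $R$ and some $\beta'\le\gamma$. In either case, at most $\gamma$ half-spaces cover $E_\xi\cap K(e,t)$.

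Let $\Gamma(\xi,\beta)$ state that $0\notin E_\xi$ and that there is $\gamma\ge1$, with $\beta=\gamma(3\gamma)^k$, such that every closed ball of radius $1/\gamma$ centered on the unit sphere lies in a $\gamma$-good cone. At most $(3\gamma)^k$ such balls are needed to cover the sphere, and the corresponding cones cover $\mathbb R^k\setminus\{0\}$. This proves (i).

For (ii), let a finite set $F\subset A_\xi$ cover $E_\xi$. Then $0\notin E_\xi$. Fix a unit vector $e$. If $\langle w,e\rangle>0$ for some $w\in F$, then $K(e,t)$ is $1$-good for small $t$. Otherwise, for small $t$, each $w\in F$ with $\langle w,e\rangle<0$ is negative on $K(e,t)$. So $F\cap e^\perp$ covers $E_\xi\cap K(e,t)$, and $E'$ is finitely covered by $A'$. By induction, $K(e,t)$ is $\gamma$-good for some $\gamma$.

Finitely many of these open cones cover the sphere. For large $\gamma$ they are all $\gamma$-good and, by the Lebesgue number lemma, each of the required balls lies in one of them. □

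A *polynomial family* $(P_\xi)$, $\xi\in\mathbb R^J$, consists of polynomials $f(x,\xi)$ and $g(x,\omega,\xi)$ with rational coefficients, together with nonempty index sets $\Omega_\xi$ given by a formula. For instance, $\xi$ may list all coefficients of a problem of given dimensions and degrees.

**Theorem 2** *Fix a polynomial family and one of the following properties of a finite set $\sigma\subset\Omega_\xi$:*

(i) $\operatorname{val}(P_\xi^\sigma)=\operatorname{val}(P_\xi)$;

(ii) *$(P_\xi)$ has an augmented Lagrange multiplier on $\sigma$;*

(iii) *$(P_\xi)$ has a strict multiplier with support $\sigma$.*

*Let $\Xi$ be the set of $\xi$ for which $\operatorname{val}(P_\xi)$ is finite and such a $\sigma$ exists, and let $m(\xi)$ be the least possible $|\sigma|$. Then $\Xi$ is semialgebraic, and a quantifier-free formula for it can be computed. On $\Xi$, the function $m$ is bounded above by a semialgebraic function. Moreover, there is $\theta$, depending only on the family and $p$, such that*

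$$m(\xi)\le(2+\|\xi\|)^\theta,\qquad\forall\,\xi\in\Xi\cap\mathbb Z^J.$$

*Proof* The relation $\vartheta=\operatorname{val}(P_\xi)\in\mathbb R$ is given by a formula, and we restrict attention to $\xi$ with finite optimal value. Let $d$ bound the degrees in $x$, and put $D_0:=\binom{n+d}{d}$. By Carathéodory's theorem for cones, every $G_\lambda$ is represented by a nonnegative multiplier with at most $D_0$ support points. We regard these points and their weights as further parameters, denoted by $\lambda$.

In case (i), apply Lemma 4 to $E=\mathbf m(\{f<\vartheta\})$ and $A=\{g(\cdot,\omega):\omega\in\Omega_\xi\}$. Here $\lambda$ plays no role.

In cases (ii) and (iii), apply it to $E=\mathbf m(\{(x,r,s):s>0\})$ and the family $A$ of (2.6), with $T=\Omega_\xi$ and $T=\Omega(\lambda)$, respectively. The latter set is given by a formula. Indeed, $\omega\in\Omega(\lambda)$ if and only if $\omega\in\Omega_\xi$ and

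$$G_\lambda=\varepsilon g(\cdot,\omega)+G_\mu \tag{2.7}$$

for some $\varepsilon>0$ and some $\mu\ge0$ with at most $D_0$ support points.

In each case we obtain a formula $\Gamma(\xi,\lambda,\beta)$. By (2.6) and the proof of Theorem 1,

$$\Xi=\{\xi:\ \exists\lambda\ \exists\beta\ \ \Gamma(\xi,\lambda,\beta)\}.$$

If $\Gamma(\xi,\lambda,\beta)$ holds, the cover uses at most $\beta$ indices. In case (ii) we add $\operatorname{supp}\lambda$ to them. In case (iii) we average $\lambda$ with one representation (2.7) for each index, as in Theorem 1(b). In all cases,

$$m(\xi)\le(D_0+1)(\beta^*(\xi)+1),\qquad\beta^*(\xi):=\inf\{\beta:\exists\lambda\ \Gamma(\xi,\lambda,\beta)\}.$$

The graph of $\beta^*$ is described by sign conditions on finitely many integer polynomials $Q_i(\xi,\beta)$. Its fiber over $\xi\in\Xi$ is a single point, so $\beta^*(\xi)$ is a root of some $Q_i(\xi,\cdot)$ that is not identically zero. For integer $\xi$, this polynomial has integer coefficients bounded by a fixed power of $2+\|\xi\|$. Cauchy's bound for its roots completes the proof. □

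### 2.5 Smooth data

Let $x_0$ be an optimal solution of $(P)$ and let $q\ge1$ be an integer. Assume that $f$ and each $g(\cdot,\omega)$ are of class $C^q$. No regularity in $\omega$ is required. We say that $\lambda$ has *growth of order $q$ on* a finite set $\sigma\supset\operatorname{supp}\lambda$ if, for some $\tau\ge0$ and $c>0$,

$$\mathcal L^\sigma(x,\lambda,\tau)\ge\vartheta+c|x-x_0|^q\quad\text{for all }x\text{ near }x_0. \tag{2.8}$$

By Lemma 1, we may replace $\mathcal L^\sigma$ by $\Phi^\sigma$ in this definition. We use one local and one global condition.

**Condition $(A^q_T)$** For every polynomial arc $x(t)$ of degree at most $N$ with $x(0)=x_0$, there are $\tau\ge0$, $c>0$ and $\sigma\subset T$ with $|\sigma|\le1$ such that

$$\Phi^\sigma(x(t),\lambda,\tau)\ge\vartheta+c|x(t)-x_0|^q\quad\text{for small }t.$$

**Condition $(B_T)$** The point $x_0$ is the only optimal solution of $(P^T)$, and there are a finite set $\sigma_0\subset T$ and a compact set $B\subset\mathbb R^n$ such that:

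1. $v^{\sigma_0}(y)\ge-C_0(1+\|y\|^p)$ for some $C_0\ge0$ and all $y$;
2. for each finite $\sigma$ with $\sigma_0\subset\sigma\subset T$, there is $\varepsilon>0$ such that $(P^\sigma_y)$ has an optimal solution in $B$ whenever $\|y\|\le\varepsilon$ and $v^\sigma(y)<\vartheta+\varepsilon$.

Requirement 1 is Rockafellar's growth condition [12]. Requirement 2 holds under inf-compactness, that is, if the set $\{x:f(x)\le\vartheta+\varepsilon,\ g(x,\omega)\le\varepsilon,\ \omega\in\sigma_0\}$ is bounded for some $\varepsilon>0$. The next lemma is a localization argument of the type used in [4,15].

**Lemma 5** *Assume $(B_T)$, and let $U$ be an open neighborhood of $x_0$. There is a finite $\sigma_U\subset T$ with the following property. If $\sigma\subset T$ is finite and contains $\sigma_U\cup\operatorname{supp}\mu$, and if $\mathcal L^\sigma(\cdot,\mu,\tau)\ge\vartheta$ on $U$ for some $\tau$, then $\mu$ is an augmented Lagrange multiplier on $\sigma$.*

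*Proof* Every point of the compact set $\{x\in B\setminus U:f(x)\le\vartheta\}$ violates a constraint indexed by $T$. Hence there are a finite $\sigma_U$, with $\sigma_0\subset\sigma_U\subset T$, and $\eta>0$ such that

$$\max\{f(x)-\vartheta,\ g(x,\omega)\ (\omega\in\sigma_U)\}\ge\eta,\qquad x\in B\setminus U.$$

Let $\|y\|\le\delta$, with $\delta>0$ sufficiently small. In proving (2.1) for $\mu$, we may assume that $v^\sigma(y)<\vartheta+\langle\mu,y\rangle$. Then $(P^\sigma_y)$ has an optimal solution $x\in B$, and this solution satisfies $f(x)-\vartheta<\eta$ and $g(x,\omega)<\eta$ for $\omega\in\sigma$. Thus $x\in U$, and

$$v^\sigma(y)-\langle\mu,y\rangle+\tau\|y\|^p\ge\mathcal L^\sigma(x,\mu,\tau)\ge\vartheta.$$

For $\|y\|>\delta$, inequality (2.1) follows from $v^\sigma(y)\ge-C_0(1+\|y\|^p)$ after increasing $\tau$. □

**Theorem 3** *There is $N=N(n,q,p)$ such that the following holds for $C^q$ data and an optimal solution $x_0$ of $(P)$.*

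(a) *Let $\lambda\ge0$ and $\operatorname{supp}\lambda\subset T$. Then $\lambda$ has growth of order $q$ on some finite subset of $T$ if and only if $(A_T^q)$ holds.*

(b) *If in addition $(B_T)$ holds, then $(A^q_T)$ holds if and only if $\lambda$ is an augmented Lagrange multiplier with growth of order $q$ on some finite subset of $T$.*

(c) *Let $\Lambda$ be a nonempty convex set of nonnegative multipliers whose functions $G_\lambda$ have the same Taylor polynomial of degree $q-1$ at $x_0$. Let $T$ be the union of their supports, and assume $(B_T)$. Then $\Lambda$ contains a strict multiplier with growth of order $q$ on its support if and only if some $\lambda\in\Lambda$ satisfies $(A^q_T)$.*

*Proof* Assume $x_0=0$. We begin with a perturbation estimate. Suppose that $\widehat\Phi^\sigma$ is defined by (2.2) from data $\hat f$, $\widehat G$, $\hat g(\cdot,\omega)$, $\omega\in\sigma$, whose values at $x$ differ from the original ones by at most $\epsilon\le1$. If $\hat r\ge\widehat G(x)$, then $r:=\hat r+\epsilon\ge G_\lambda(x)$ and $\rho_\sigma(x,r)\le\hat\rho_\sigma(x,\hat r)+\epsilon$. Therefore

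$$\Phi^\sigma(x,\lambda,\tau)\le\widehat\Phi^\sigma(x,2^p\tau)+(2+2^p\tau)\epsilon. \tag{2.9}$$

The same holds with the two sets of data interchanged.

(a) Each inequality in question involves finitely many functions, whose Taylor remainders are $o(|x|^q)$. By (2.9), both conditions are unchanged if we replace the data by their Taylor polynomials of degree $q$ and keep the number $\vartheta$. So assume that the data are polynomials of degree at most $q$. Necessity of $(A^q_T)$ follows as in Theorem 1, by keeping the constraint that is largest along the arc.

Suppose that growth fails on every finite subset of $T$. For each finite $\sigma\subset T$ and each $\kappa>0$, there is then $x$ with $|x|\le\kappa$ and $\Phi^\sigma(x,\lambda,\kappa^{-p})<\vartheta+\kappa|x|^q$. As for (2.5), the system

$$\begin{gathered}s>0,\qquad u^2=|x|^2,\qquad0\le u\le\kappa,\qquad G_\lambda(x)\le r,\\ f(x)+r+s^a\le\vartheta+\kappa u^q,\qquad\rho_\sigma(x,r)\le\kappa s^b\end{gathered}$$

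is solvable. Apart from $s>0$, it can be written as finitely many weak polynomial inequalities. It becomes more restrictive as $\sigma$ grows and $\kappa$ decreases. Lemma 3, with $M=M(n+3,\max\{a,q,2\})$, gives a curve that satisfies each of these systems for small $t$. In particular, $x(t)\to0$.

Truncate $x(t)$ at degree $N:=aM$ to obtain $\tilde x(t)$. The leading terms are retained, so $|x(t)|\le2|\tilde x(t)|$ for small $t$. The truncation changes each polynomial by $O(t^{aM+1})$, which is $o(s^a)$ and $o(s^b)$. Define $\tilde r$ as in Theorem 1. For every finite $\sigma\subset T$, every $\tau$ and every $\kappa>0$, we obtain

$$\Phi^\sigma(\tilde x(t),\lambda,\tau)\le\vartheta+\kappa|x(t)|^q-s^a+o(s^a)<\vartheta+2^q\kappa|\tilde x(t)|^q$$

for small $t$. Thus $(A^q_T)$ fails.

(b) If $(A_T^q)$ holds, part (a) gives a finite $\sigma$, with $\operatorname{supp}\lambda\subset\sigma\subset T$, and an open ball $U$ around $0$ such that

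$$\Phi^\sigma(x,\lambda,\tau)\ge\vartheta+c|x|^q,\qquad x\in U. \tag{2.10}$$

Enlarge $\sigma$ by $\sigma_U$ and apply Lemmas 1 and 5. The converse follows from (a).

(c) Necessity follows from (a). Let $\lambda\in\Lambda$ satisfy $(A^q_T)$, and take $\sigma$ and $U$ as in (2.10). By convexity, there is $\mu\in\Lambda$ whose support $\sigma'$ contains $\sigma\cup\sigma_U$. For $0<\varepsilon<1$, the multiplier $\lambda_\varepsilon:=(1-\varepsilon)\lambda+\varepsilon\mu\in\Lambda$ has support $\sigma'$. On $U$ we have $|G_{\lambda_\varepsilon}(x)-G_\lambda(x)|\le\varepsilon C_1|x|^q$, with $C_1$ independent of $\varepsilon$. For small $\varepsilon$, (2.9) and (2.10) give

$$\Phi^{\sigma'}(x,\lambda_\varepsilon,2^p\tau)\ge\vartheta+\tfrac c2|x|^q,\qquad x\in U.$$

By Lemmas 1 and 5, $\lambda_\varepsilon$ is the required strict multiplier. □

## 3 Proximal and sharp Lagrangians

### 3.1 Proximal Lagrangians

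Let $p=q=2$. In this case only the initial direction of an arc matters. Denote by $\Lambda_0$ the set of $\lambda\ge0$ with $G_\lambda(x_0)=0$ and $D_xL(x_0,\lambda)=0$. The critical cone of $(P^T)$ is

$$C_T:=\{h:\ Df(x_0)h\le0,\ \ D_xg(x_0,\omega)h\le0\text{ for all }\omega\in T\text{ with }g(x_0,\omega)=0\}.$$

Consider the condition

$$D^2_{xx}L(x_0,\lambda)(h,h)>0,\qquad\forall\,h\in C_T\setminus\{0\}. \tag{3.1}$$

**Corollary 1** *Let the data be $C^2$, let $x_0$ solve $(P)$, and assume $(B_T)$.*

(a) *A multiplier $\lambda\ge0$ supported in $T$ is an augmented Lagrange multiplier with quadratic growth on a finite subset of $T$ if and only if $\lambda\in\Lambda_0$ and (3.1) holds.*

(b) *Suppose that $T$ is the union of the supports of a nonempty convex set $\Lambda\subset\Lambda_0$. Then $\Lambda$ contains a strict multiplier with quadratic growth on its support if and only if some $\lambda\in\Lambda$ satisfies (3.1).*

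*Proof* Quadratic growth implies $\lambda\in\Lambda_0$. Indeed, if $G_\lambda(x_0)<0$, a small negative $r$ gives $\Phi^\sigma(x_0,\lambda,\tau)<\vartheta$. So $G_\lambda(x_0)=0$. Taking $r=G_\lambda(x)$ then gives $\vartheta\le L(x,\lambda)+O(|x-x_0|^2)$, whence $D_xL(x_0,\lambda)=0$.

By Theorem 3, it remains to show that $(A^2_T)$ and (3.1) are equivalent for $\lambda\in\Lambda_0$. Write $Q(h):=D^2_{xx}L(x_0,\lambda)(h,h)$.

Assume (3.1). The constant arc passes the test. Any other arc has the form $x(t)=x_0+uh+o(u)$, with $u=t^k$ and $h\ne0$. For $r\ge G_\lambda(x(t))$,

$$f(x(t))+r=\vartheta+\tfrac12u^2Q(h)+o(u^2)+\big(r-G_\lambda(x(t))\big).$$

One of the following cases occurs.

- $Q(h)>0$. The test is passed with $\tau=0$.
- $D_xg(x_0,\omega)h>0$ for some active $\omega\in T$. Then $\rho_{\{\omega\}}\ge\gamma u$ for some $\gamma>0$, and a large $\tau$ suffices.
- $Df(x_0)h>0$. Then $G_\lambda(x(t))\le-2\gamma u$ for some $\gamma>0$. Each admissible $r$ satisfies $r-G_\lambda(x(t))\ge\gamma u$ or $|r|\ge\gamma u$, and again a large $\tau$ suffices.

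Conversely, let $h\in C_T\setminus\{0\}$ and $Q(h)\le0$. Then $0\le-Df(x_0)h=DG_\lambda(x_0)h\le0$. Along $x(t)=x_0+th$, the choice $r=G_\lambda(x(t))$ therefore gives $\rho_\sigma=O(t^2)$ for every finite $\sigma\subset T$. Hence $\Phi^\sigma(x(t),\lambda,\tau)\le\vartheta+o(t^2)$, and $(A_T^2)$ fails. □

*Remark 2* Take $\Lambda=\{\bar\lambda\}$ and $T=\sigma_0=\operatorname{supp}\bar\lambda$. The hypotheses of [13, Theorem 2(b)] imply (3.1) and $(B_T)$, with $B$ a closed ball around $x_0$. So Corollary 1(b) contains that theorem. For $T=\Omega$, uniqueness and the second order condition are required only of $(P)$ itself, and the exact finite discretization is part of the conclusion. When (3.1) fails, Theorem 3 can be used with $q>2$ if the data are smooth enough, and Theorem 1 if they are polynomial.

### 3.2 Sharp Lagrangians

Let $p=1$. By the observation after Definition 1, a multiplier exists, and can then be taken strict, if and only if $\lambda=0$ is a multiplier on some finite set. Moreover,

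$$\Phi^\sigma(x,0,\tau)=f(x)+\tau\max\{0,\ g(x,\omega)\ (\omega\in\sigma)\}.$$

Write $\operatorname{ord}$ for the least exponent of a nonzero Laurent polynomial. Theorem 1(a) becomes a comparison of leading terms.

**Corollary 2** *Under the assumptions of Theorem 1, the sharp Lagrangian has an augmented Lagrange multiplier if and only if the following holds. For every arc of order $N(n,d,1)$ with $f(x(t))<\vartheta$ for small $t$, there is $\omega\in\Omega$ such that $g(x(t),\omega)>0$ for small $t$ and*

$$\operatorname{ord}g(x(t),\omega)\le\operatorname{ord}\big(\vartheta-f(x(t))\big).$$

## 4 Examples

Throughout this section $p=2$, and $\delta_\omega$ denotes the unit mass at $\omega$. The first example shows that a power bound is the right form of estimate in Theorem 2.

*Example 1* Let $n\ge3$ and $x=(u,z)\in\mathbb R^{n-1}\times\mathbb R$. For an integer $H\ge2$, consider

$$\operatorname{Min}\ 2Hz+(H-1)(|u|^4-3|u|^2)\ \text{ subject to }\ \langle\omega,u\rangle-z\le0,\quad|\omega|=1.$$

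Feasibility means $z\ge|u|$. Since $3|u|^2-|u|^4\le2|u|$, we have $f\ge2z$ on the feasible set. So $x_0=0$ is the only solution and $\vartheta=0$.

Every $H(\delta_\omega+\delta_{-\omega})$ belongs to $\Lambda_0$, and $C_\Omega=\{0\}$. Condition $(B_\Omega)$ holds with $\sigma_0$ an antipodal pair. By Corollary 1(b), a strict multiplier exists.

On the other hand, $\operatorname{val}(P^\sigma)=0$ requires $\max_{\omega\in\sigma}\langle\omega,u\rangle\ge1-1/H$ for every unit vector $u$. Thus $|\sigma|$ caps of angular radius $O(H^{-1/2})$ cover a sphere of dimension $n-2$. It follows that

$$|\sigma|\ge c_nH^{(n-2)/2}$$

for some $c_n>0$, in all three cases of Theorem 2.

The next example has a multiplier that no second order sufficient condition detects.

*Example 2* Consider

$$\operatorname{Min}\ x_2-x_1^2+x_1^4+x_3^4\ \text{ subject to }\ 2\omega x_1-\omega^2x_3^2-x_2\le0,\quad\omega\in[-1,1].$$

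Feasible points satisfy $x_2\ge\max\{0,2|x_1|-x_3^2\}$. Treating $|x_1|\le x_3^2$ and $|x_1|>x_3^2$ separately shows that $0$ is the only solution. The $x_3$-axis is feasible and $f=x_3^4$ on it, so quadratic growth fails. Condition $(B_\Omega)$ holds with $\sigma_0=\{0\}$.

We check $(A^4_\Omega)$ for $\lambda=\delta_0$. Put $\zeta:=r+x_2\ge0$. Then $f+r=\zeta-x_1^2+x_1^4+x_3^4$, and $\zeta+r^2\ge x_2^2/2$ for $|x_2|\le1$.

If an arc satisfies $|x_1|\le x_3^2/2$ for small $t$, then $\sigma=\emptyset$ and $\tau=1$ suffice. Otherwise take $\omega=\pm\frac12$ with the eventual sign of $x_1$, and put $\rho:=\rho_{\{\omega\}}$. Then $|x_1|/2\le\zeta+2\rho$, so $\zeta/2+64\rho^2\ge x_1^2$ for $|x_1|\le1/8$. Hence

$$f+r+65\rho^2\ge x_1^4+x_3^4+x_2^2/4$$

for small $t$. By Theorem 3(b), $\delta_0$ is an augmented Lagrange multiplier on a finite set. It is not strict, since $\operatorname{val}(P^{\{0\}})=-1/4$.

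The last example shows that $N$ must grow with the degree. It also shows that exactness of a penalty on all of $\Omega$ does not imply existence of a multiplier on a finite set.

*Example 3* For $k\ge3$, let $h(x):=(x_1-x_3^k)^2-x_1^4+x_1^6$, and consider

$$\operatorname{Min}\ x_2+h(x)\ \text{ subject to }\ 2\omega x_1-\omega^2-x_2\le0,\quad\omega\in[-1,1].$$

The constraints are those of [13, Example 3]. We have $h\ge-\min\{x_1^2/4,x_1^4\}$, and $h\ge0$ if $|x_1|\ge1$. Feasible points satisfy $x_2\ge\min\{x_1^2,1\}$. Hence $\vartheta=0$.

Along $x(t)=(t^k,0,t)$ the objective is negative for small $t$, while each fixed constraint holds for small $t$. By Theorem 1(c), no finite discretization is exact, so there is no augmented Lagrange multiplier.

Nevertheless, every arc of order less than $k$ passes the test in $(A_\Omega)$ for $\lambda=\delta_0$. If $h(x(t))\ge0$ for small $t$, take $\tau=0$. Otherwise $0<|x_1|<1$ and $|x_1-x_3^k|<x_1^2$ for small $t$. If $x_1\to0$, this would force $\operatorname{ord}x_1\ge k$, which is impossible. So $x_1\to\omega$ for some nonzero $\omega\in[-1,1]$. With $\zeta:=r+x_2\ge0$ and $\rho:=\rho_{\{\omega\}}$, we get

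$$\zeta+2\rho\ge2\omega x_1-\omega^2\ge\tfrac34x_1^2$$

for small $t$. Thus $\zeta\ge x_1^2/4$ or $\rho\ge x_1^2/4$, and $f+r+16\rho^2=h+\zeta+16\rho^2\ge0$. Consequently $N(3,2k,2)\ge k$ in Theorem 1.

The same estimate with $\omega=x_1$ applies at every point with $|x_1|\le1$. It shows that (2.2), with the maximum taken over all of $\Omega$, is nonnegative on $\mathbb R^3$ for $\lambda=\delta_0$ and $\tau=16$.
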